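\documentclass[3p,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tL}{\tau_{\mathsf{L}}}
\newcommand{\tU}{\tau_{\mathsf{U}}}

\begin{document}

\begin{frontmatter}

\title{E-QRGMM Revisited: A Short and Elementary Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The E-QRGMM method of Liang and Zhang estimates a conditional quantile function by cubic Hermite interpolation of regression quantiles and their estimated gradients. For $n$ observations and grid spacing $1/m$, their main theorem bounds the error at central quantile levels by $O_p(n^{-1/2})+O_p(n^{-3/10}/m)+O(m^{-4})$. Its proof rests on a uniform Bahadur representation and on limit theory for pathwise sensitivity estimators. We give a short proof that needs neither. A single expansion of a weighted empirical distribution function on the line, evaluated at finitely many deterministic shifts, controls both the regression quantiles and the gradients. The deepest result we quote is Doob's $L^2$ inequality. The proof gives the full theorem from three of the six original assumptions, and it also covers fixed designs and other bandwidths.
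\end{abstract}

\begin{keyword}
generative metamodeling \sep quantile regression \sep gradient estimation \sep convergence rate
\end{keyword}

\end{frontmatter}

\section{Introduction}

A generative metamodel stands in for a slow simulator by sampling from an estimate of the output distribution at a given covariate value. Quantile-regression-based generative metamodeling (QRGMM) \citep{hong2023} builds this estimate by interpolating quantile regressions fitted on a grid of levels, so its training cost grows with the size of the grid. \citet{liang2026} introduced an efficient variant, E-QRGMM, which also estimates the gradient in the quantile level and interpolates by cubics. Their Theorem~1 implies that about $n^{1/5}$ central grid points are enough for an error of order $n^{-1/2}$.

The interpolation step of that theorem is routine. The difficulty is statistical and has two parts. First, the regression quantiles must be $\sqrt n$-consistent at all levels simultaneously. Liang and Zhang take this from \citet{hong2023}, where it rests on a uniform Bahadur representation. Second, the gradient estimator counts small \emph{fitted} residuals, each of which depends on the whole sample. They treat it in seven steps, using a derivative formula and a central limit theorem of \citet{hong2010}, a computation of means and variances given the fitted coefficients, and a perturbation expansion of a matrix inverse.

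This paper settles both parts with one elementary estimate. If each \emph{true} residual is compared with a deterministic threshold, the set of observations below their thresholds can only grow with the quantile level. A supremum over levels is then a maximum of partial sums, to which Doob's inequality applies. Two deterministic comparisons carry this estimate over to the fitted quantities. The resulting proof has the following features.
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
\item The uniform $\sqrt n$-rate of the regression quantiles is proved directly, from the subgradient inequality at $2p$ test points, where $p$ is the covariate dimension. There is no preliminary consistency step and no covering argument.
\item The gradient rate follows by placing the window of fitted residuals between two windows of true residuals. The dependence among the fitted residuals never has to be analyzed.
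\item Theorem~1 of \citet{liang2026} is obtained in full, without their Assumptions~4--6. No central limit theorem, Bahadur representation or entropy bound is used.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and the origin of the ideas we use. Section~\ref{sec:formulation} defines the estimator, Section~\ref{sec:theory} states three lemmas and the theorem, and Section~\ref{sec:conclusion} concludes. All proofs are in \ref{app:proofs}.

\section{Related literature}\label{sec:related}

The estimator and the rate in Theorem~\ref{thm:rate} are due to \citet{liang2026}. Our contribution is the proof, which draws on two lines of work.

\paragraph{The quantile regression process}
Regression quantiles were introduced by \citet{koenker1978}, and their uniform $\sqrt n$-rate is classical \citep[Section~4.3]{koenker2005}. The treatments of \citet{angrist2006} and \citet{belloni2019} control an empirical process indexed by both the level and the coefficient vector, using Donsker classes or uniform entropy. They prove much more than is needed here. The idea of locating an estimator through a monotone score goes back at least to \citet{jureckova1977}; see also \citet{ritov1987}. Its counterpart for convex losses was developed by \citet{pollard1991} and \citet{hjort1993}, and extended to processes of minimizers by \citet{kato2009}. Lemma~\ref{lem:qr} is a quantitative version of this idea with $2p$ test points. The maximal bound inside Lemma~\ref{lem:count}, and its proof by symmetrizing and ordering the observations, are standard for weighted empirical distribution functions \citep[see, e.g.,][]{marcus1984}.

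\paragraph{Gradient estimation}
The matrix inverted by E-QRGMM is the kernel estimator of \citet{powell1991} with a uniform kernel. \citet{angrist2006} proved its uniform consistency, and \citet{kato2012} its asymptotic normality at a fixed level. The population formula for the gradient is also known \citep[Eq.~(1)]{chernozhukov2022}. We use its exact analogue for the observed design, together with the familiar device of bracketing indicators of fitted residuals. In \citet{liang2026}, the gradient proof treats the observations as independent after conditioning on the fitted coefficients, and it passes from single levels to a growing grid by an appeal to compactness. Both steps would need further justification, and neither occurs below.

In short, the existing routes to the theorem go through limit theory for the quantile regression process or through maximal inequalities over a multidimensional family of half-spaces. The route taken here needs only a maximal inequality for a random walk.

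\section{Problem formulation}\label{sec:formulation}

This section recalls the model and the estimator. The covariates $\bx_1,\bx_2,\ldots$ lie in $\cX\subset\R^p$ and may be fixed or random. Given the covariates, the outputs $y_i$ are independent with distribution functions $F_Y(\cdot\mid\bx_i)$. This includes i.i.d.\ sampling of the pairs $(\bx_i,y_i)$. Write $Q(\tau\mid\bx)$ for the conditional quantile function and $D(\tau\mid\bx)$ for its derivative in $\tau$. Fix $\cI=[\tL,\tU]$ with $0<\tL<\tU<1$.

\begin{assumption}\label{ass:linear}
There is a continuous function $\bbeta:(0,1)\to\R^p$ with $Q(\tau\mid\bx)=\bx^\top\bbeta(\tau)$ for all $\tau\in(0,1)$ and $\bx\in\cX$.
\end{assumption}

Let $\hat\bbeta(\tau)$ be any minimizer of the convex function
\[
\ell_\tau(\bb)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-\bx_i^\top\bb),
\qquad \rho_\tau(u)=(\tau-\ind\{u\le0\})u.
\]
For a bandwidth $\delta_n>0$, put
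\[
\bar\bx=\frac1n\sum_{i=1}^n\bx_i,\qquad
\hat\Lambda(\tau)=\frac1{2n\delta_n}\sum_{i=1}^n\bx_i\bx_i^\top\,
\ind\bigl\{|y_i-\bx_i^\top\hat\bbeta(\tau)|<\delta_n\bigr\}.
\]
At a covariate value $\bx^*$ and a grid point $\tau_j=j/m$, the estimated quantile and gradient are
\[
\hat Q_j=\bx^{*\top}\hat\bbeta(\tau_j),\qquad
\hat D_j=\bx^{*\top}\hat\Lambda(\tau_j)^{-1}\bar\bx,
\]
with $\hat D_j$ defined arbitrarily if the matrix is singular. For $\tau\in[\tau_j,\tau_{j+1}]$ and $\xi=m(\tau-\tau_j)$, E-QRGMM uses the cubic with these values and slopes at the two ends:
\begin{equation}\label{eq:hermite}
\hat Q_C(\tau\mid\bx^*)=(1-3\xi^2+2\xi^3)\hat Q_j+(3\xi^2-2\xi^3)\hat Q_{j+1}
+\frac{\xi(1-\xi)}{m}\bigl[(1-\xi)\hat D_j-\xi\hat D_{j+1}\bigr].
\end{equation}
The analysis of \citet{liang2026} takes $\delta_n$ to be a constant multiple of $n^{-1/5}$.

\section{Theoretical analysis}\label{sec:theory}

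This section states the basic expansion (Lemma~\ref{lem:count}), its two applications (Lemmas~\ref{lem:qr} and~\ref{lem:grad}), and the convergence rate (Theorem~\ref{thm:rate}). Besides Assumption~\ref{ass:linear}, we use Assumptions~\ref{ass:smooth} and~\ref{ass:qr} in \ref{app:assumptions}. Each is contained in the assumption with the same number in \citet{liang2026}.

Throughout, we condition on the covariate sequence. An $O_p$ bound that holds for almost every such sequence also holds unconditionally, by Fatou's lemma and bounded convergence. The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector or matrix. We assume $\|\bx\|\le1$ on $\cX$, since multiplying all covariates by one constant leaves $\hat Q_j$ and $\hat D_j$ unchanged. The letters $c$ and $C$ denote positive constants that depend only on the model and may change from line to line. Define
\[
r_i(\tau)=y_i-\bx_i^\top\bbeta(\tau),\qquad
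f_i(\tau)=\frac1{\bx_i^\top\bbeta'(\tau)},\qquad
\Lambda_n(\tau)=\frac1n\sum_{i=1}^nf_i(\tau)\,\bx_i\bx_i^\top .
\]

\begin{lemma}[Expansion of Residual Counts]\label{lem:count}
Under Assumptions~\ref{ass:linear}--\ref{ass:qr}, we have $c\le f_i\le C$ on $\cI$, and there are $s_0>0$ and nonrandom functions $g_i$ with $|g_i|\le C$ on $\cI$ such that
\[
\E\sup_{\tau\in\cI}\biggl\|\frac1n\sum_{i=1}^nw_i
\Bigl[\ind\{r_i(\tau)\le s_i\}-\tau-f_i(\tau)s_i-g_i(\tau)s_i^2\Bigr]\biggr\|
\le\frac4{\sqrt n}+Cs^3
\]
for all nonrandom shifts with $|s_i|\le s\le s_0$ and all nonrandom vectors or matrices with $\|w_i\|\le1$.
\end{lemma}

The definition of $f_i$ gives the exact identity
\begin{equation}\label{eq:identity}
\Lambda_n(\tau)\bbeta'(\tau)=\bar\bx .
\end{equation}
By the bounds on $f_i$ and Assumption~\ref{ass:qr}(b), there is also a constant $\lambda>0$ such that, for all large $n$,
\begin{equation}\label{eq:eigen}
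\text{the eigenvalues of }\Lambda_n(\tau)\text{ lie in }[\lambda,C]\text{ for every }\tau\in\cI .
\end{equation}
The next two lemmas apply Lemma~\ref{lem:count} with $w_i=\bx_i$ and with $w_i=\bx_i\bx_i^\top$, respectively.

\begin{lemma}[Coefficient Error]\label{lem:qr}
Under Assumptions~\ref{ass:linear}--\ref{ass:qr},
\[
\sup_{\tau\in\cI}\|\hat\bbeta(\tau)-\bbeta(\tau)\|=O_p(n^{-1/2}).
\]
\end{lemma}

\begin{lemma}[Gradient Error]\label{lem:grad}
Let Assumptions~\ref{ass:linear}--\ref{ass:qr} hold, and suppose that $a_n:=(\sqrt n\,\delta_n)^{-1}+\delta_n^2\to0$. Then $\hat\Lambda(\tau)$ is invertible for all $\tau\in\cI$ with probability tending to one, and
\[
\sup_{\tau\in\cI}\|\hat\Lambda(\tau)^{-1}\bar\bx-\bbeta'(\tau)\|=O_p(a_n).
\]
\end{lemma}

Inserting these two bounds into Eq.~\eqref{eq:hermite} gives Theorem~1 of \citet{liang2026}.

\begin{theorem}[Convergence Rate of E-QRGMM]\label{thm:rate}
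Let Assumptions~\ref{ass:linear}--\ref{ass:qr} hold, let $\delta_n\asymp n^{-1/5}$, and fix $\bx^*$. As $n,m\to\infty$,
\[
\sup_{\tau\in[\tL+\frac1m,\,\tU-\frac1m]}
\bigl|\hat Q_C(\tau\mid\bx^*)-Q(\tau\mid\bx^*)\bigr|
=O_p\Bigl(\frac1{\sqrt n}\Bigr)+O_p\Bigl(\frac{n^{-3/10}}m\Bigr)+O\Bigl(\frac1{m^4}\Bigr).
\]
\end{theorem}

No relation between $m$ and $n$ is required, because the lemmas hold over all of $\cI$. For any other bandwidth with $a_n\to0$, the same proof gives the middle term $O_p(a_n/m)$. For example, $\delta_n\asymp n^{-1/6}$ gives $a_n\asymp n^{-1/3}$, and then $m\asymp n^{1/6}$ already yields an error of $O_p(n^{-1/2})$.

\section{Conclusion and discussion}\label{sec:conclusion}

The convergence rate of E-QRGMM follows from Taylor's theorem, Doob's inequality and three order properties. The true residuals decrease with the quantile level, a convex loss lies above its tangent planes, and a window count increases with the width of the window. The first property gives uniformity in the level, and the other two reduce the fitted quantities to finitely many deterministic shifts.

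We do not claim that the gradient rate is sharp, since Lemma~\ref{lem:count} ignores the small variance of a count over a narrow window. Like the original theorem, the result concerns central quantile levels only and does not address the coverage of bootstrap intervals.

\appendix

\section{Supplementary materials for the theoretical analysis}

\subsection{Assumptions}\label{app:assumptions}

\begin{assumption}[Smoothness]\label{ass:smooth}
For each $\bx\in\cX$, the function $Q(\cdot\mid\bx)$ has a fourth derivative at every point of $\cI$, and this derivative is continuous on $\cI$.
\end{assumption}

Since $Q(\cdot\mid\bx)$ is defined on $(0,1)$, its derivatives at $\tL$ and $\tU$ are the ordinary two-sided ones. The original assumption must be read in the same way: with one-sided derivatives the theorem is false, even under all six original assumptions (\ref{app:endpoint}).

\begin{assumption}[Density and Design]\label{ass:qr}
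The following conditions hold.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=0pt]
\item Each $F_Y(\cdot\mid\bx)$ has a density $f_Y(\cdot\mid\bx)$, and $f_Y(Q(\tau\mid\bx)\mid\bx)\le\bar f<\infty$ for all $\tau\in\cI$ and $\bx\in\cX$.
\item Almost surely, $n^{-1}\sum_{i=1}^n\bx_i\bx_i^\top$ converges to a positive definite matrix $D_0$.
\item The set $\cX$ is compact.
\end{enumerate}
\end{assumption}

\subsection{Proofs}\label{app:proofs}

We use Doob's $L^2$ inequality \citep[Chapter~VII]{doob1953} in the following form. If $u_1,\ldots,u_n$ are fixed elements of a Euclidean space and $\sigma_1,\ldots,\sigma_n$ are independent uniform signs, then
\begin{equation}\label{eq:doob}
\E\max_{k\le n}\Bigl\|\sum_{i\le k}\sigma_iu_i\Bigr\|^2\le4\sum_{i=1}^n\|u_i\|^2 .
\end{equation}
All suprema over $\tau$ below are taken over $\cI$.

\subsubsection*{Proof of Lemma~\ref{lem:count}}

Write $Z_i(\tau)=\ind\{r_i(\tau)\le s_i\}$.

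\textit{Step 1: The Mean.}
Since $D_0$ is positive definite, $\cX$ contains a basis of $\R^p$, so $\bbeta$ inherits the smoothness in Assumption~\ref{ass:smooth}. In particular, $\bbeta'''$ exists near $\cI$ and is continuous at each point of $\cI$, so it is bounded on a neighborhood of $\cI$. For $\tau<\tau'$ in $\cI$,
\[
\tau'-\tau=\int_{Q(\tau\mid\bx)}^{Q(\tau'\mid\bx)}f_Y(y\mid\bx)\,dy
\le\bar f\,\bigl[Q(\tau'\mid\bx)-Q(\tau\mid\bx)\bigr],
\]
so $\bx^\top\bbeta'\ge1/\bar f$ on $\cI$. Hence, on an open interval containing $\cI$, the first three derivatives of $Q(\cdot\mid\bx)$ are bounded and the first is at least $1/(2\bar f)$, uniformly in $\bx\in\cX$. This gives $c\le f_i\le C$. It also shows that the inverse function $F_Y(\cdot\mid\bx)$ has three uniformly bounded derivatives within a fixed distance $s_0$ of $Q(\cI\mid\bx)$. By Taylor's theorem, with $g_i(\tau)=\frac12F_Y''(Q(\tau\mid\bx_i)\mid\bx_i)$,
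\[
\E Z_i(\tau)=F_Y\bigl(Q(\tau\mid\bx_i)+s_i\mid\bx_i\bigr)
=\tau+f_i(\tau)s_i+g_i(\tau)s_i^2+O(s^3),
\]
uniformly in $i$ and $\tau\in\cI$.

\textit{Step 2: The Fluctuation.}
Let $(\tilde Z_i)$ be an independent copy of $(Z_i)$, and let the signs $\sigma_i$ be independent of both. Jensen's inequality and the symmetry of $Z_i-\tilde Z_i$ give
\[
\E\sup_\tau\Bigl\|\sum_iw_i(Z_i-\E Z_i)\Bigr\|
\le\E\sup_\tau\Bigl\|\sum_i\sigma_iw_i(Z_i-\tilde Z_i)\Bigr\|
\le2\,\E\sup_\tau\Bigl\|\sum_i\sigma_iw_iZ_i\Bigr\|.
\]
Each $r_i(\tau)$ is nonincreasing in $\tau$, so the sets $\{i:Z_i(\tau)=1\}$ are nested. Given the data, the sums on the right are therefore partial sums of the terms $\sigma_iw_i$, taken in one fixed order. By Eq.~\eqref{eq:doob}, the right side is at most $4\sqrt n$. Dividing by $n$ and adding the error from Step~1 proves the lemma. \hfill$\square$

\subsubsection*{Proof of Lemma~\ref{lem:qr}}

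\textit{Step 1: The Subgradient at $2p$ Points.}
A subgradient of $\ell_\tau$ at $\bb$ is
\[
S_\tau(\bb)=\frac1n\sum_{i=1}^n\bx_i\bigl(\ind\{y_i\le\bx_i^\top\bb\}-\tau\bigr).
\]
Fix $K>0$ and put $\varepsilon=K/\sqrt n$. Let $\bv$ range over the signed coordinate vectors $\pm\be_1,\ldots,\pm\be_p$, and set
\[
R=\max_{\bv}\,\sup_\tau\bigl\|\varepsilon^{-1}S_\tau(\bbeta(\tau)+\varepsilon\bv)-\Lambda_n(\tau)\bv\bigr\|.
\]
For large $n$, Lemma~\ref{lem:count} with $w_i=\bx_i$ and $s_i=\varepsilon\bx_i^\top\bv$ gives $\E R\le C(n^{-1/2}+\varepsilon^2)/\varepsilon=C(1/K+\varepsilon)$.

\textit{Step 2: Locating the Minimizer.}
For every $\bb$, convexity gives $S_\tau(\bb)^\top(\hat\bbeta(\tau)-\bb)\le\ell_\tau(\hat\bbeta(\tau))-\ell_\tau(\bb)\le0$. Take $\bb=\bbeta(\tau)+\varepsilon\bv$ and write $\bd=\hat\bbeta(\tau)-\bbeta(\tau)$. By the definition of $R$, we get $\bv^\top\Lambda_n(\tau)(\bd-\varepsilon\bv)\le R\|\bd-\varepsilon\bv\|$, and so
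\[
\bv^\top\Lambda_n(\tau)\bd\le C\varepsilon+R(\|\bd\|+\varepsilon).
\]
The maximum of the left side over $\bv$ is the largest absolute coordinate of $\Lambda_n(\tau)\bd$. By \eqref{eq:eigen}, it is at least $\kappa\|\bd\|$, where $\kappa=\lambda/\sqrt p$. On the event $\{R\le\kappa/2\}$, it follows that $\|\bd\|\le C\varepsilon$ for all $\tau\in\cI$. Markov's inequality now gives
\[
\limsup_{n\to\infty}\PP\Bigl(\sup_\tau\|\hat\bbeta(\tau)-\bbeta(\tau)\|>CK/\sqrt n\Bigr)\le C/K .
\]
Since $K$ is arbitrary, the lemma follows. \hfill$\square$

\subsubsection*{Proof of Lemma~\ref{lem:grad}}

Write $\delta=\delta_n$. Fix $K>0$ and put $\varepsilon=K/\sqrt n$. For large $n$, we have $\varepsilon<\delta\le s_0/2$.

\textit{Step 1: Windows of True Residuals.}
For $t=\delta\pm\varepsilon$, define
\[
W_t(\tau)=\frac1{2n\delta}\sum_{i=1}^n\bx_i\bx_i^\top\,\ind\{-t<r_i(\tau)\le t\}.
\]
Apply Lemma~\ref{lem:count} with $w_i=\bx_i\bx_i^\top$, once with $s_i=t$ and once with $s_i=-t$, and subtract. The terms $\tau$ and $g_i(\tau)t^2$ cancel, leaving $\E\sup_\tau\|W_t-(t/\delta)\Lambda_n\|\le Ca_n$. Since $|t/\delta-1|\le Ka_n$,
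\[
\E\sup_\tau\|W_{\delta\pm\varepsilon}(\tau)-\Lambda_n(\tau)\|\le C(1+K)a_n .
\]

\textit{Step 2: The Window of Fitted Residuals.}
On the event $G_K=\{\sup_\tau\|\hat\bbeta(\tau)-\bbeta(\tau)\|<\varepsilon\}$, every fitted residual differs from the true one by less than $\varepsilon$. Hence, in the positive semidefinite order,
\[
W_{\delta-\varepsilon}(\tau)\preceq\hat\Lambda(\tau)\preceq W_{\delta+\varepsilon}(\tau)\qquad\text{for all }\tau\in\cI .
\]
On $G_K$, every eigenvalue of $\hat\Lambda-\Lambda_n$ is therefore at most $\max_\pm\|W_{\delta\pm\varepsilon}-\Lambda_n\|$ in absolute value. By Step~1 and Markov's inequality, for any $L>0$,
\[
\PP\Bigl(\sup_\tau\|\hat\Lambda(\tau)-\Lambda_n(\tau)\|>La_n\Bigr)\le\PP(G_K^c)+C(1+K)/L .
\]
Choosing first $K$, by Lemma~\ref{lem:qr}, and then $L$ shows that $\sup_\tau\|\hat\Lambda-\Lambda_n\|=O_p(a_n)$. By \eqref{eq:eigen}, the eigenvalues of $\hat\Lambda$ are then at least $\lambda/2$ throughout $\cI$ with probability tending to one. In that case Eq.~\eqref{eq:identity} gives
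\[
\hat\Lambda(\tau)^{-1}\bar\bx-\bbeta'(\tau)
=\hat\Lambda(\tau)^{-1}\bigl[\Lambda_n(\tau)-\hat\Lambda(\tau)\bigr]\bbeta'(\tau),
\]
which is $O_p(a_n)$ uniformly on $\cI$. \hfill$\square$

\subsubsection*{Proof of Theorem~\ref{thm:rate}}

Let $A$ and $B$ be the maxima of $|\hat Q_j-Q(\tau_j\mid\bx^*)|$ and $|\hat D_j-D(\tau_j\mid\bx^*)|$ over the grid points in $\cI$. Lemmas~\ref{lem:qr} and~\ref{lem:grad} give $A=O_p(n^{-1/2})$ and $B=O_p(n^{-3/10}+n^{-2/5})=O_p(n^{-3/10})$, uniformly in $m$.

Any $\tau\in[\tL+\frac1m,\tU-\frac1m]$ lies in a cell $[\tau_j,\tau_{j+1}]\subset\cI$. Let $P$ be the cubic Taylor polynomial of $Q(\cdot\mid\bx^*)$ at $\tau_j$, and let $M=\sup_\cI|Q^{(4)}(\cdot\mid\bx^*)|$. On the cell, $|Q-P|\le M/(24m^4)$ and $|D-P'|\le M/(6m^3)$. Formula~\eqref{eq:hermite} reproduces cubics, so $\hat Q_C-P$ is given by the same formula with the values and slopes of $P$ subtracted from the data. The two weights on the values are nonnegative and sum to one. The two weights on the slopes have absolute values summing to $\xi(1-\xi)/m\le1/(4m)$. Therefore
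\[
|\hat Q_C-Q|\le|\hat Q_C-P|+|P-Q|
\le\Bigl(A+\frac M{24m^4}\Bigr)+\frac1{4m}\Bigl(B+\frac M{6m^3}\Bigr)+\frac M{24m^4}
=A+\frac B{4m}+\frac M{8m^4}.
\]
The right side does not depend on $\tau$, which proves the theorem. \hfill$\square$

\section{Failure under one-sided smoothness}\label{app:endpoint}

This example is not used in the proof. It only explains the reading of Assumption~\ref{ass:smooth}. Let $\cI=[\frac14,\frac34]$, and let the covariates be i.i.d.\ uniform on $\{\be_1,\be_2\}\subset\R^2$. Put $\varphi(y)=\min(3y-\frac14,\frac14-y)$ on $[0,\frac14]$ and $\varphi(y)=0$ elsewhere, so that $\int\varphi=0$. Let the output have density $1+\varphi$ on $[0,1]$ at $\be_1$, and density $1-\varphi$ on $[0,1]$ at $\be_2$.

Both densities are Lipschitz on $[0,1]$ with values in $[\frac34,\frac54]$, and $Q(\tau\mid\bx)=\tau$ for $\tau\ge\frac14$. For $\tau\in\cI$, the residual is $Y-\tau$ with $Y$ marginally uniform, and its derivative in $\tau$ is $-1$. Thus all six assumptions of \citet{liang2026} hold if the derivatives at $\tL$ in their Assumption~2 are taken from the right only.

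Let $m\to\infty$ through multiples of $4$, with $n=m^5$ and $\delta_n=2/m$. At $\bx^*=\be_1$, the estimate $\hat Q_j$ is a sample quantile of the first group. Moreover, $2\delta_n/\hat D_j$ is the fraction of that group within $\delta_n$ of $\hat Q_j$. The empirical distribution function of the group has uniform error $O_p(n^{-1/2})$. Hence, for $\tau_j\in\cI$, we have $\hat Q_j=\tau_j+O_p(n^{-1/2})$ and
\[
\frac1{\hat D_j}=1+\frac1{2\delta_n}\int_{\tau_j-\delta_n}^{\tau_j+\delta_n}\varphi(y)\,dy+O_p(n^{-3/10}).
\]
The integral term equals $1/(8m)$ at $\tau_j=\frac14+\frac1m$ and vanishes at the next grid point. By Eq.~\eqref{eq:hermite}, the error at the midpoint of this cell is $-n^{-2/5}/64+O_p(n^{-1/2})$, whereas the bound of Theorem~\ref{thm:rate} would be $O_p(n^{-1/2})$.

\end{document}
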